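# The exact price of unknown neighbours in multiple mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a Gaussian mean vector with the help of $B-1$ other tasks. Among these, $V$ unidentified tasks have means close to the target. Blanchard, Fermanian and Marienwald showed that an oracle knowing these neighbours can be matched when $\log B$ is small compared with the effective dimension. We remove this restriction and determine the minimax relative risk with its exact constant. The result covers every covariance of growing effective dimension and every variance ratio between the other tasks and the target, provided the neighbours are numerous and $V=B^{o(1)}$. In the isotropic case the risk has a closed form with two phases. We deduce a necessary and sufficient spectral condition for matching the oracle. The upper bound is non-asymptotic and tolerates arbitrarily distributed outlier tasks. It rests on an extremal entropy inequality derived from the sharp Young inequality.

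## 1. Introduction

Consider $B$ independent samples, or *bags*, from distributions on $\mathbb R^d$, or *tasks*, with means $\mu_1,\dots,\mu_B$. The aim is to estimate $\mu_1$. Performance is measured by the *relative risk*, the quadratic risk divided by the risk $s^2$ of the empirical mean of the first bag. Task $k\ge2$ is a *$\tau$-neighbour* if $\|\mu_k-\mu_1\|^2\le\tau s^2$.

An oracle that is shown many $\tau$-neighbours achieves relative risk close to $\tau/(1+\tau)$. Blanchard, Fermanian and Marienwald (2024), henceforth BFM, proved that this is minimax in high dimension. They also matched it from the data, under conditions that require $\log B$ to be negligible against the effective dimension. Their lower bound treats the neighbours as known, and they suspected that ignoring neighbour detection makes it too conservative when the other tasks are very noisy.

This leaves three questions:

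- (a) What is the best relative risk when the neighbours must be found among arbitrarily many tasks?
- (b) Exactly when does it equal the oracle risk?
- (c) Can it be reached without knowing the number of neighbours or their distance?

We answer them when the neighbours are numerous but rare. For example, let all tasks have the same isotropic noise, and let $d,V\to\infty$ with $\log V=o(\log B)$. Put $\kappa=B^{2/d}$ and $\lambda=(\sqrt\tau+\sqrt{\tau+4})^2/4$. Then the minimax relative risk is $1-1/\Lambda+o(1)$, where
$$
\Lambda=\begin{cases}1+\big(\sqrt\tau+\sqrt{\kappa-1}\big)^2,&\kappa\le 1+1/\lambda,\\[2pt] \lambda\kappa,&\kappa\ge 1+1/\lambda.\end{cases}\tag{1}
$$
The oracle value is the endpoint $\kappa=1$ of this curve.

**Relation to previous work.** The oracle value goes back to Pinsker (1980). Work on multi-source adaptation and list-decodable estimation bounds the cost of unknown sources up to constant or larger factors. Such bounds do not determine a relative risk, which always lies in $[0,1]$. Section 5 gives the comparison and the origin of our tools.

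Section 2 describes the setting. Section 3 gives the upper bound, and Section 4 the matching lower bound and its consequences. The proofs are in the Supplemental.

## 2. Setting and notation

### 2.1. Loss and risk

As in the minimax analysis of BFM, the tasks are Gaussian with proportional covariances. The empirical means, or *naive estimators*, are independent, and we assume
$$
\hat\mu_1^{\rm NE}\sim\mathcal N(\mu_1,s^2\Sigma),\qquad \hat\mu_k^{\rm NE}\sim\mathcal N(\mu_k,\varsigma s^2\Sigma),\quad 2\le k\le B .
$$
Here $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_d>0$ summing to one, and $\varsigma>0$ is the variance ratio. The effective dimensions are $d^{\rm e}=1/\sigma_1$ and $d^\bullet=1/\sum_i\sigma_i^2$. Unless stated otherwise, $s,\Sigma,\varsigma$ are known, so the naive estimators are sufficient statistics.

Let $\Theta(\tau,V)$ be the set of mean configurations with at least $V\ge1$ $\tau$-neighbours. Put
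$$
\mathcal R^*(\tau,V)=\inf_{\hat\mu_1}\sup_{\Theta(\tau,V)}\frac{\mathbb E\|\hat\mu_1-\mu_1\|^2}{s^2},\qquad n=B-1,\qquad L=\log\frac nV .
$$
In this notation the oracle relative risk of BFM is $\mathcal B=(\tau+\varsigma/V)/(1+\tau+\varsigma/V)$. The letter $C$ denotes absolute constants.

### 2.2. The limiting risk

**Definition 1.** For $t,r\ge0$, let
$$
\Lambda(t,r)=\max_{0\le b\le r}\ e^{2(r-b)}\Big[1+\Big(\sqrt t+\sqrt{\varsigma(e^{2b}-1)}\Big)^2\Big].\tag{2}
$$
For $\tau,L\ge0$, let
$$
\mathcal A(\tau,L)=\max\Big\{\sum_{i=1}^d\sigma_i\Big(1-\frac1{\Lambda(t_i,r_i)}\Big):\ t_i,r_i\ge0,\ \sum_i\sigma_it_i\le\tau,\ \sum_ir_i\le L\Big\}.\tag{3}
$$

Two budgets are shared among the eigendirections in (3). One is the squared distance $\tau$ to the neighbours. The other is the information $L$ needed to point to one neighbour.

**Lemma 1.**

(i) $\log\Lambda$ is concave, nondecreasing, and 1-Lipschitz in $\sqrt t$. Moreover $\Lambda(t,0)=1+t$, and $e^{2a}\Lambda(t,r)\le\Lambda(t,r+a)$ for $a\ge0$.

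(ii) $\mathcal A$ is concave, nondecreasing, and 1-Lipschitz in $\sqrt\tau$. Moreover $\mathcal A(\tau,0)=\tau/(1+\tau)$, and $\mathcal A(c\tau,cL)\le c\,\mathcal A(\tau,L)$ for $c\ge1$.

## 3. An entropy approach

Averaging $q$ neighbours divides their noise variance by $q$, but pointing to them costs about $qL$ nats. A sharp bound must use many neighbours while paying for only one. We achieve this by working with entropies.

### 3.1. An extremal inequality

Write $h$ for differential entropy, $I$ for mutual information, and $\mathsf N(X\mid U)=e^{2h(X\mid U)}/(2\pi e)$ for the entropy power of a real variable $X$ given $U$.

**Proposition 1.** Let $\theta,\theta'$ be square-integrable random vectors in $\mathbb R^D$, and let $U$ be any random element. Let $Z,Z'$ be independent standard Gaussian vectors, independent of $(\theta,\theta',U)$. Put $X=\theta+Z$ and $Y=\theta'+\sqrt\varsigma Z'$. Then there are $r_i\ge0$ with $\sum_i r_i\le I(\theta;Y\mid U)$ such that
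$$
\mathsf N(X_i\mid X_{<i},U)\le\Lambda\big(\mathbb E(\theta_i-\theta_i')^2,\ r_i\big),\qquad 1\le i\le D .
$$

Thus, if a noisy neighbour would tell us little more about the target, the target's own observation is already predictable.

### 3.2. Upper bound on the relative risk

**Theorem 1.** For all values of the parameters, there is an estimator whose relative risk on $\Theta(\tau,V)$ is at most
$$
\overline{\mathcal R}(\tau,V):=\mathcal A(\tau,L+\log8)+16\Big(\frac{(1+\varsigma)\log(4V)}{V}\Big)^{1/4}.
$$
The guarantee persists if only the target and $V$ of its neighbours follow the model, while the other $n-V$ naive estimators are independent of these and have an arbitrary joint density.

There is no condition on $B$ or on the dimension. The proof reveals the tasks in random batches. At some stage the next batch carries almost no new information about $\mu_1$. A neighbour in that batch then carries little more information than its index, so Proposition 1 applies.

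### 3.3. From known parameters to an empirical procedure

**Corollary 1.**

(i) A single estimator, depending on neither $\tau$ nor $V$, has relative risk at most $\overline{\mathcal R}(\tau,V)+C(d^{\rm e})^{-1/3}$ on every class $\Theta(\tau,V)$.

(ii) Suppose each bag has at least two observations. Along any sequence with $Vd^2=o(B)$, the same bound holds up to $o(1)$ for an estimator that also knows neither $s$ nor $\Sigma$.

## 4. Minimax results

### 4.1. The minimax relative risk

**Theorem 2.** If $L\ge3$, then
$$
\mathcal R^*(\tau,V)\ge\mathcal A(\tau,L)-C\Big((d^{\rm e})^{-1/4}+\sqrt{\log(VL)/L}\Big).
$$

The least favourable configuration uses two mechanisms, which correspond to the split of $r$ in (2). The part $b$ buries the neighbours in a diffuse cloud of tasks, where their own noise makes them undetectable. The part $r-b$ creates so many clouds that the target's observation cannot identify the right one.

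Theorems 1 and 2 give our main result.

**Theorem 3.** Consider any sequence of problems such that
$$
d^{\rm e}\to\infty,\qquad \frac{(1+\varsigma)\log(4V)}{V}\to0,\qquad\frac{\log V}{\log B}\to0.\tag{4}
$$
Then
$$
\sup_{\tau\ge0}\big|\mathcal R^*(\tau,V)-\mathcal A(\tau,\log B)\big|\to0 .
$$
This value is attained by the estimator of Corollary 1(i).

The conditions (4) impose no relation between the dimension and $B$ or $\varsigma$.

### 4.2. Isotropic covariance

**Corollary 2.** Assume (4), $\Sigma=I_d/d$ and $\tau>0$. Put $\kappa=B^{2/d}$. Let $\lambda$ be the largest eigenvalue of
$$
\begin{pmatrix}1+\tau&\sqrt{\tau\varsigma}\\ \sqrt{\tau\varsigma}&\varsigma\end{pmatrix},
$$
and let $\kappa_*=1+\tau\varsigma/(\lambda-\varsigma)^2$. Then $\mathcal R^*(\tau,V)=1-1/\Lambda+o(1)$, where
$$
\Lambda=\begin{cases}1+\big(\sqrt\tau+\sqrt{\varsigma(\kappa-1)}\big)^2,&\kappa\le\kappa_*,\\[2pt] \lambda\kappa,&\kappa\ge\kappa_*.\end{cases}
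$$
For $\tau=0$ and $\varsigma\ge1$, the first expression holds for all $\kappa$.

Taking $\varsigma=1$ gives (1). Three observations help to read the formula.

- (a) For $\tau=0$ and $\varsigma\ge1$, the $V$ hidden neighbours are worth exactly $V_{\rm eff}=1/(B^{2/d}-1)$ identified ones.
- (b) In the first phase, the oracle's $\tau+\varsigma/V$ becomes $(\sqrt\tau+\sqrt{\varsigma/V_{\rm eff}})^2$. The two errors add as lengths, not as squares. For $\tau=\varsigma=1$ and $\kappa=1.1$, the risk is already $0.63$, against $0.5$ for the oracle.
- (c) If $\varsigma\to\infty$ and $2\varsigma\log B/d\to z$, then $\Lambda\to1+(\sqrt\tau+\sqrt z)^2$. For $z>0$, this confirms the suspicion of BFM and quantifies it.

### 4.3. When can the oracle be matched?

**Corollary 3.** Assume (4) and $\varsigma\ge1$, and fix $\tau>0$. Put $k=\lceil\varsigma\log B\rceil$ and
$$
\Omega=\sum_{i\le k}\sigma_i+\Big(k\sum_{i>k}\sigma_i^2\Big)^{1/2},
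$$
with $\sigma_i=0$ for $i>d$. There is $c_\tau>0$ such that
$$
c_\tau\Omega-o(1)\le\mathcal R^*(\tau,V)-\mathcal B\le5\Omega+o(1).
$$
In particular, the oracle risk is asymptotically attainable if and only if $\sum_{i\le k}\sigma_i\to0$.

So the largest $\varsigma\log B$ eigenvalues must carry a vanishing share of the trace. BFM asked whether the presence of $d^{\rm e}$ in their bound, in place of $d^\bullet$, is fundamental. In the present model the criterion depends on neither alone. It is implied by $\varsigma\log B=o(d^\bullet)$ and is strictly weaker, as a flat spectrum with one spike of slowly vanishing weight shows.

## 5. Relation and comparison to previous work

### 5.1. Shrinkage and multitask learning point of view

The closest works are BFM and its predecessor, Marienwald et al. (2021). Their estimators are computationally practical and handle covariances that differ arbitrarily between tasks. Ours is not explicit, but it gives the optimal risk in regimes where theirs have no nontrivial guarantee.

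Chakraborty and Maity (2026) study the worst-case ratio between adaptive and oracle risks. They determine it up to constants for a fixed number of sources, and up to a polynomial gap for a growing number. Hanneke and Xu (2026) prove limits of adaptation in multitask classification.

Multiple shrinkage (George, 1986) and exponential weighting (Leung and Barron, 2006) choose among given candidates. In (2), noiseless candidates correspond to the limit $\varsigma\to0$, where $\Lambda(t,r)$ becomes $(1+t)e^{2r}$. The two-phase structure comes from the noise of the neighbours.

### 5.2. Robust estimation and information theory point of view

For $\tau=0$, our problem is an instance of semi-verified learning (Charikar et al., 2017) with inlier fraction $e^{-L}$. Diakonikolas et al. (2018) obtain lists with error of order $\sqrt L$ in noise units. Chen et al. (2025) reach smaller errors with extremely many inliers, which indicates that Theorem 2 needs some upper restriction on $V$. Romanov et al. (2022) find a threshold at channel capacity for learning Gaussian mixtures with random centres. To our knowledge, the formula (2)–(3) is new.

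Several tools are borrowed:

- Proposition 1 is a sharp, information-constrained relative of the Wasserstein continuity of entropy (Polyanskiy and Wu, 2016). Couplings with bounded mutual information appear in Bai et al. (2023) and Aras and Courtade (2022).
- The entropic form of Young's inequality follows Carlen and Cordero-Erausquin (2009).
- The tensorization uses the sum identity of Csiszár and Körner (1978), in the manner of Geng and Nair (2014).
- The choice of an uninformative batch is a pinning argument (Montanari, 2008; Raghavendra and Tan, 2012).
- The lower bound uses soft covering (Wyner, 1975; Han and Verdú, 1993). Random codes above capacity are known to behave like Gaussian priors (Merhav et al., 2010).

## 6. Conclusion

Under (4), the minimax relative risk with unknown neighbours is the value of the concave programme (3). It is attained adaptively, and it equals the oracle risk exactly under the spectral condition of Corollary 3.

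Three problems remain. We do not know the exact risk when $\varsigma/V$ stays bounded away from zero. When $\log V$ is comparable to $\log B$, Theorem 1 still holds but we do not claim that it is sharp. Finally, our estimator comes from a minimax theorem, and we do not know an efficient one with the same risk.

# Supplemental material

## A. Nomenclature

We work in the eigenbasis of $\Sigma$ and divide coordinate $i$ by $s\sqrt{\sigma_i}$. The data become
$$
X=\theta+Z,\qquad Y^k=\theta^k+\sqrt\varsigma Z^k\quad(1\le k\le n),
$$
with independent standard Gaussian noises. The relative loss is $|\hat\theta-\theta|^2$, where $|x|^2=\langle x,x\rangle=\sum_i\sigma_ix_i^2$. Subscripts denote coordinates and superscripts denote tasks. We write $\mathbf Y=(Y^k)_{k\le n}$, and $H$ for discrete entropy.

## B. Proofs for Sections 2 and 3

### B.1. Proofs of Proposition 1 and Lemma 1

We use the sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976). For probability densities $f_1,f_2,f_3$ on $\mathbb R$ and $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta+\gamma=1$,
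$$
\iint f_1(x)^{1-\alpha}f_2(y)^{1-\beta}f_3(x-y)^{1-\gamma}\,dx\,dy\le\sqrt K,\qquad K=\prod_{z=\alpha,\beta,\gamma}\frac{z^z}{(1-z)^{1-z}},
$$
with $0^0=1$. Let $(X,Y)$ be a real pair with finite variances and finite joint entropy, and take for $f_1,f_2,f_3$ the densities of $X$, $Y$ and $X-Y$. The relative entropy of the law of $(X,Y)$ with respect to the normalized integrand is nonnegative. Hence
$$
h(X,Y)\le(1-\alpha)h(X)+(1-\beta)h(Y)+(1-\gamma)h(X-Y)+\tfrac12\log K.\tag{5}
$$
Since $\mathsf N(X-Y)\le\mathbb E(X-Y)^2$, it follows that
$$
\mathsf N(X)^\alpha\,\mathsf N(Y)^\beta\le K e^{2I(X;Y)}\big(\mathbb E(X-Y)^2\big)^{\alpha+\beta}.\tag{6}
$$

**First step: a family of scalar bounds.** Let $D=1$ and let $U$ be constant. Put $t=\mathbb E(\theta-\theta')^2$ and $r=I(\theta;Y)$. None of $\mathsf N(X)$, $t$, $r$ depends on how $Z$ and $Z'$ are coupled. We may therefore take them jointly Gaussian with correlation $\varrho\in[0,1)$, still independent of $(\theta,\theta')$. Then
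$$
\begin{aligned}
\mathbb E(X-Y)^2&=t+1+\varsigma-2\varrho\sqrt\varsigma,\\
I(X;Y)&\le I(\theta,Z;Y)\le r+I(Z;\theta',Z'\mid\theta)=r-\tfrac12\log(1-\varrho^2),\\
h(Y)&=r+h(Y\mid\theta)\ge r+h(\sqrt\varsigma Z').
\end{aligned}\tag{7}
$$
For $\alpha>0$, (6) and (7) give $\log\mathsf N(X)\le\Phi(t,r)$, where
$$
\Phi(t,r)=\frac1\alpha\Big[2(1-\beta)r+(\alpha+\beta)\log(t+1+\varsigma-2\varrho\sqrt\varsigma)+\log\frac K{\varsigma^\beta(1-\varrho^2)}\Big].
$$
Each such $\Phi$ is concave and nondecreasing. It is affine in $r$ with slope $2(1-\beta)/\alpha\ge2$.

**Second step: every $\Phi$ dominates $\log\Lambda$.** Given $0\le b\le r$, put $x=\sqrt{\varsigma(e^{2b}-1)}$ and $p=\sqrt t+x$. Consider
$$
\theta=p\,\xi,\qquad\theta'=x\,\xi,\qquad\xi\sim\mathcal N(0,1).\tag{8}
$$
Here $\mathbb E(\theta-\theta')^2=t$, $I(\theta;Y)=b$ and $\mathsf N(X)=1+p^2$. By the first step,
$$
\Phi(t,r)\ge\Phi(t,b)+2(r-b)\ge\log(1+p^2)+2(r-b).
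$$
Maximizing over $b$ gives $\Phi\ge\log\Lambda$.

**Third step: some $\Phi$ touches $\log\Lambda$.** Fix $t,r>0$ and let $b$ attain the maximum in (2). The corresponding $x$ maximizes
$$
f(x)=\log\big(1+(\sqrt t+x)^2\big)-\log(1+x^2/\varsigma)
$$
on $[0,\sqrt{\varsigma(e^{2r}-1)}]$. Since $f'(0)>0$, we have $x>0$ and $f'(x)\ge0$, with $f'(x)=0$ if $b<r$. Put
$$
a=x/p\in(0,1),\qquad w=a(1+p^2),\qquad u=1+p^2-w,\qquad v=\varsigma+x^2-w .
$$
Then $u,w>0$. The number $v$ has the sign of $f'(x)/2=p/(1+p^2)-x/(\varsigma+x^2)$. So $v\ge0$, and $v=0$ if $b<r$. The inequality $v\ge0$ also gives $\varsigma\ge a+x(p-x)>a^2$. We may thus choose $\varrho=a/\sqrt\varsigma<1$.

In example (8), the variable $Y-aX=\sqrt\varsigma Z'-aZ$ is now independent of $(\theta,Z)$, and $\theta'=a\theta$. Hence all inequalities in (7) are equalities.

The variances of $X$, $Y$ and $X-Y$ are $u+w$, $v+w$ and $u+v$. The covariance matrix of $(X,Y)$ has determinant $\Delta=uw+vw+uv$. Choose
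$$
(\alpha,\beta,\gamma)=(uw,vw,uv)/\Delta .
$$
If $v>0$, the three variances equal $(1-\alpha)\Delta/v$, $(1-\beta)\Delta/u$ and $(1-\gamma)\Delta/w$. Therefore
$$
K(u+w)^{1-\alpha}(v+w)^{1-\beta}(u+v)^{1-\gamma}=\alpha^\alpha\beta^\beta\gamma^\gamma\,\Delta^2\,v^{\alpha-1}u^{\beta-1}w^{\gamma-1}=\Delta .
$$
If $v=0$, then $\alpha=K=1$ and the left side is again $\Delta$. In both cases (5) and (6) are equalities, so $\Phi(t,b)=\log(1+p^2)$.

Either $b=r$, or $v=0$ and $\Phi$ has slope exactly 2 in $r$. In both cases $\Phi(t,r)=\log\Lambda(t,r)$.

Thus $\log\Lambda=\inf\Phi$ on the open quadrant. By continuity, $\log\Lambda$ is concave on the closed quadrant. In the setting of the first step, we get $\mathsf N(X)\le\Lambda(t',r')$ for all $t'>t$ and $r'>r$, and so $\mathsf N(X)\le\Lambda(t,r)$. Applying this conditionally on $U$ and using Jensen's inequality proves the proposition for $D=1$.

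**Fourth step: tensorization.** Put
$$
U_i=(U,X_{<i},Y_{>i}),\qquad a_i=I(X_i;Y_{>i}\mid X_{<i},U),\qquad b_i=I(\theta_i;Y_i\mid U_i),
$$
and $t_i=\mathbb E(\theta_i-\theta'_i)^2$. The pair $(Z_i,Z_i')$ is independent of $(\theta_i,\theta_i',U_i)$. The scalar case and (2) give
$$
\mathsf N(X_i\mid X_{<i},U)=e^{2a_i}\mathsf N(X_i\mid U_i)\le e^{2a_i}\Lambda(t_i,b_i)\le\Lambda(t_i,a_i+b_i).
$$
By the chain rule, both $\sum_ia_i$ and $\sum_iI(X_{<i};Y_i\mid Y_{>i},U)$ equal $\sum_{i<j}I(X_i;Y_j\mid X_{<i},Y_{>j},U)$. Hence
$$
\sum_i(a_i+b_i)=\sum_iI(X_{<i},\theta_i;Y_i\mid Y_{>i},U)\le\sum_iI(\theta;Y_i\mid Y_{>i},U)=I(\theta;Y\mid U).
$$
The inequality holds because $(X_{<i},\theta_i)$ is a function of $\theta$ and independent noise. Taking $r_i=a_i+b_i$ proves Proposition 1.

**Proof of Lemma 1.** Concavity of $\log\Lambda$ was shown above. The rest of (i) follows from (2), because $p\mapsto\log(1+p^2)$ is 1-Lipschitz.

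Consequently $1/\Lambda$ is convex and 1-Lipschitz in $\sqrt t$. So $\mathcal A$ is concave, and Jensen's inequality gives $\mathcal A(\tau,0)=\tau/(1+\tau)$. Concavity and $\mathcal A(0,0)=0$ give the scaling inequality. Finally, if $(t_i)$ is feasible for $\tau_2>\tau_1$, then $(t_i\tau_1/\tau_2)$ is feasible for $\tau_1$. The objective decreases by at most $(1-\sqrt{\tau_1/\tau_2})\sum_i\sigma_i\sqrt{t_i}\le\sqrt{\tau_2}-\sqrt{\tau_1}$. ∎

### B.2. Proof of Theorem 1

Define $\varepsilon$ by $\varepsilon^4=48(1+\varsigma)\log(4V)/V$. Since $6\cdot48^{1/4}<16$, it suffices to prove the bound $\mathcal A(\tau,L+\log8)+6\varepsilon$. If $\varepsilon\ge1$ or $\tau\ge1/\varepsilon$, the naive estimator satisfies it. Assume neither holds, and put
$$
L_0=\log\frac{4n}V,\qquad q=\Big\lceil\frac{1+\varsigma}\varepsilon\Big\rceil,\qquad m=q+\lceil q/\varepsilon^3\rceil,\qquad\sigma_*=\frac\varepsilon{qL_0}.
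$$
Then $m\le6(1+\varsigma)/\varepsilon^4$, so $V\ge8m\log(4m)$. Let $D$ be the number of eigenvalues $\sigma_i\ge\sigma_*$.

**First step: reduction to Bayes risks.** A parameter $\omega$ specifies $\theta$, a set $S$ of $V$ neighbours, their means, and the joint density of the other $Y^k$. Suppose every finitely supported prior on $\omega$ has Bayes risk at most $c$. We claim that some estimator has risk at most $c$ at every $\omega$.

Fix a Gaussian parameter $\omega_0$. Its law dominates all the others. For $c'>c$, let $\mathcal D_{\omega,c'}$ be the set of estimators in $L^2(\mathbb P_{\omega_0})$ with risk at most $c'$ at both $\omega$ and $\omega_0$. This set is convex, bounded and, by Fatou's lemma, closed. It is therefore weakly compact. Finitely many such sets always intersect, by the minimax theorem for a finite parameter set. Hence all of them intersect, which proves the claim.

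Fix a finitely supported prior. Let $\mathcal J$ be the Fisher information of the conditional law of $X_i$ given $(X_{<i},\mathbf Y)$. By Brown's identity (Brown, 1971), the minimal mean squared error for $\theta_i$ given $(X_{\le i},\mathbf Y)$ is $1-\mathbb E\mathcal J$. Stam's inequality (Stam, 1959) states that Fisher information is at least the inverse entropy power. With Jensen's inequality, this gives
$$
\text{Bayes risk}\le\sum_i\sigma_i\Big(1-\frac1{\mathsf N_i}\Big),\qquad\mathsf N_i:=\mathsf N(X_i\mid X_{<i},\mathbf Y).\tag{9}
$$

**Second step: random batches.** A colouring $\chi:\{1,\dots,n\}\to\{1,\dots,m\}$ splits the tasks into batches $G_1,\dots,G_m$. Call it good if $|G_l|\le2n/m$ and $|G_l\cap S|\ge V/(2m)$ for all $l$. By Chernoff's bounds, the fraction of colourings that are not good is at most $2me^{-V/(8m)}\le1/2$.

Given $\omega$, draw $\chi$ uniformly among the good colourings, independently of the data. Then
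$$
I(X,\mathbf Y;\chi)\le I(\omega;\chi)\le\log m^n-\log(m^n/2)=\log2 .
$$
With $c_i=I(X_i;\chi\mid X_{<i},\mathbf Y)$, we therefore have
$$
\mathsf N_i=e^{2c_i}\,\mathsf N(X_i\mid X_{<i},\mathbf Y,\chi),\qquad\sum_ic_i\le\log2.\tag{10}
$$

Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^D$, and let $\mathcal G=(\omega,\chi,X,\mathbf Y,\zeta)$. Given $\mathcal G$, draw $k_l$ uniformly in $G_l\cap S$, independently for each $l$. For any functions $A,A'$ of $\mathcal G$,
$$
I(A;k_l\mid A',\chi)\le H(k_l\mid\chi)-H(k_l\mid\mathcal G)\le L_0.\tag{11}
$$
The same argument bounds the information in $(k_1,\dots,k_q)$ by $qL_0$.

By symmetry of the colours, $t_i=\mathbb E(\theta_i-\theta_i^{k_l})^2$ does not depend on $l$, and $\sum_i\sigma_it_i\le\tau$. The indices $k_l$ are distinct, so $W=q^{-1}\sum_{l\le q}Y^{k_l}$ satisfies
$$
\mathbb E(\theta_i-W_i)^2\le t_i+\varsigma/q\le t_i+\varepsilon.\tag{12}
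$$

**Third step: small eigenvalues.** Put $g_i=I(X_i;k_1,\dots,k_q\mid X_{<i},\mathbf Y,\chi)$, so that $\sum_ig_i\le qL_0$. We have $h(X_i\mid X_{<i},\mathbf Y,\chi)\le g_i+h(X_i-W_i)$. By (10), (12) and Lemma 1,
$$
\mathsf N_i\le e^{2c_i+2g_i}(1+t_i+\varepsilon)\le e^{\varepsilon+2g_i}\Lambda(t_i,c_i).\tag{13}
$$
We use this for $i>D$, where $\sum_{i>D}\sigma_ig_i\le\sigma_*qL_0=\varepsilon$.

**Fourth step: large eigenvalues.** Put $\tilde\theta=\theta_{\le D}+\varepsilon\zeta$. Let $\mathcal F_l$ consist of $\chi$ and the $Y^k$ with $k\in G_1\cup\dots\cup G_l$. We have
$$
h(\tilde\theta\mid\mathcal F_q)\le qL_0+h(\tilde\theta-W_{\le D}),\qquad h(\tilde\theta\mid\mathcal F_m)\ge h(\varepsilon\zeta).
$$
Together with (12), this gives
$$
\begin{aligned}
\sum_{l=q+1}^mI(\tilde\theta;\mathcal F_l\mid\mathcal F_{l-1})
&\le qL_0+\frac12\sum_{i\le D}\log\Big(1+\frac{t_i+\varepsilon}{\varepsilon^2}\Big)\\
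&\le qL_0+\frac1{2\sigma_*}\log\Big(1+\frac{\tau+\varepsilon}{\varepsilon^2}\Big)\le\frac{3qL_0}{\varepsilon^2}.
\end{aligned}
$$
The second inequality uses $1\le\sigma_i/\sigma_*$ for $i\le D$ and Jensen's inequality. The third uses $\tau\le1/\varepsilon$ and $\log(3/\varepsilon^3)\le3/\varepsilon$.

The sum has at least $q/\varepsilon^3$ terms, so one of them is at most $3\varepsilon L_0$. Fix such an $l$. As $Y^{k_l}$ is a function of $(\mathcal F_l,k_l)$, (11) yields
$$
I(\tilde\theta;Y^{k_l}\mid\mathcal F_{l-1})\le I(\tilde\theta;\mathcal F_l\mid\mathcal F_{l-1})+I(\tilde\theta;k_l\mid\mathcal F_l)\le(1+3\varepsilon)L_0 .
$$

Task $k_l$ lies outside the first $l-1$ batches. Conditioning on $(\omega,\chi,k_l)$ shows that $Z$ and $Z^{k_l}$ are independent standard Gaussian vectors, independent of $(\tilde\theta,\theta^{k_l},\mathcal F_{l-1})$. So Proposition 1 applies to $\tilde\theta$, $\theta'=\theta^{k_l}_{\le D}$ and $U=\mathcal F_{l-1}$. With $\tilde X=X_{\le D}+\varepsilon\zeta$, it gives $r_i\ge0$ such that
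$$
\mathsf N(\tilde X_i\mid\tilde X_{<i},\mathcal F_{l-1})\le\Lambda(t_i+\varepsilon^2,r_i),\qquad\sum_{i\le D}r_i\le(1+3\varepsilon)L_0 .
$$
Moreover,
$$
h(X_i\mid X_{<i},\mathbf Y,\chi)=h(\tilde X_i\mid\tilde X_{<i},\mathbf Y,\chi,\zeta)\le h(\tilde X_i\mid\tilde X_{<i},\mathcal F_{l-1}).
$$
By (10) and Lemma 1, we obtain
$$
\mathsf N_i\le e^\varepsilon\Lambda(t_i,r_i+c_i),\qquad i\le D.\tag{14}
$$

**Conclusion.** Set $r_i=0$ for $i>D$. Then $\sum_i(r_i+c_i)\le(1+3\varepsilon)(L+\log8)$. Insert (13) and (14) into (9), and use $e^{-z}/\Lambda\ge1/\Lambda-z$ for $z\ge0$. By Lemma 1, the Bayes risk is at most
$$
\mathcal A\big(\tau,(1+3\varepsilon)(L+\log8)\big)+3\varepsilon\le\mathcal A(\tau,L+\log8)+6\varepsilon.\qquad∎
$$

### B.3. Proof of Corollary 1

**(i)** We use the following bound (Dalalyan and Tsybakov, 2008). Given $M$ fixed vectors $f_j$ and one observation from $\mathcal N(\mu,vI)$, exponential weighting has risk at most $\min_j\|f_j-\mu\|^2+4v\log M$.

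Let $\varepsilon=(d^{\rm e})^{-1/3}$ and $\tau_j=(j\varepsilon)^2$ for $0\le j\le\lceil\varepsilon^{-2}\rceil$. For $1\le l\le\lceil1/\varepsilon\rceil$, let $V_{jl}$ be the smallest $V$ with $\overline{\mathcal R}(\tau_j,V)\le l\varepsilon$, if there is one. Our candidates are the naive estimator and the estimators of Theorem 1 for the classes $\Theta(\tau_j,V_{jl})$. There are $M\le C\varepsilon^{-3}$ of them.

On any $\Theta(\tau,V)$, some candidate has risk at most $\min\{1,\overline{\mathcal R}(\tau,V)+2\varepsilon\}$. Indeed, the naive estimator works if $\sqrt\tau>1/\varepsilon$ or $\overline{\mathcal R}(\tau,V)>1-\varepsilon$. Otherwise, round $\tau$ up to some $\tau_j$, and round $\overline{\mathcal R}(\tau_j,V)$ up to some $l\varepsilon$. Then $\Theta(\tau,V)\subseteq\Theta(\tau_j,V_{jl})$, and $l\varepsilon\le\overline{\mathcal R}(\tau,V)+2\varepsilon$ by Lemma 1.

With $\zeta$ an independent standard Gaussian vector, $X^+=X+\sqrt\varepsilon\,\zeta$ and $X^-=X-\zeta/\sqrt\varepsilon$ are independent. Add noise to each $Y^k$ so that its variance is also multiplied by $1+\varepsilon$. Divide $X^+$ and these data by $\sqrt{1+\varepsilon}$, compute the candidates, and scale back. Each class is stable under shrinking all means by a common factor, so the risk bounds are multiplied by at most $1+\varepsilon$.

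In the geometry of $|\cdot|$, adding noise makes $X^-$ isotropic with $v=(1+1/\varepsilon)\sigma_1\le2\varepsilon^2$. Aggregating the candidates with it costs $4v\log M\le C\varepsilon$. This proves (i). The argument also covers the outlier model of Theorem 1.

**(ii)** Put $\Gamma=s^2\Sigma$. The difference of the first two observations in each other bag, suitably rescaled, gives $n$ independent $\mathcal N(0,\Gamma)$ vectors that are independent of the naive estimators. Their empirical second moment $\hat\Gamma$ satisfies
$$
\mathbb E\|\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-I\|_F^2=d(d+1)/n=o(1/V).
$$
So this Frobenius norm is $o(V^{-1/2})$ on an event of probability $1-o(1)$. For measurability, round $\hat\Gamma$ to a rational matrix with negligible relative error.

Run the estimator of (i) as if $\Gamma=\hat\Gamma$. Project its output on the ball of radius $R(\operatorname{tr}\hat\Gamma)^{1/2}$ around $\hat\mu_1^{\rm NE}$.

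On the above event, replace $\Gamma$ by $\hat\Gamma$ in the laws of the target and of $V$ neighbours only. This changes the law of the data by $o(1)$ in total variation, and the new law belongs to the outlier model for $\hat\Gamma$. Each eigenvalue changes by a factor $1+o(1)$, so by Lemma 1 the bound in (i) changes by $o(1)$.

Under the new law, the projection can increase the loss only when the ball misses $\mu_1$. This adds $O(R^{-2})$ to the relative risk. After projection, the relative loss has second moment $O(R^4)$ under both laws. By Cauchy–Schwarz, the change of law and the exceptional event cost $R^2o(1)$. Let $R\to\infty$ slowly. ∎

## C. Proofs for Section 4

### C.1. A soft covering lemma

**Lemma 2.** Let $(A,A')$ be a pair of jointly Gaussian vectors whose coordinate pairs $(A_i,A_i')$ are independent, with $I_0=I(A;A')\le L$. Let $\ell$ be the density of their joint law with respect to the product of the marginals. Let $f$ take values in a Euclidean space, with $\mathbb E|f(A,A')|^2\le1$. Let $0<\varepsilon\le1$, and let $A'^1,\dots,A'^M$ be independent copies of $A'$, independent of $A$, where $M\ge e^{I_0+\varepsilon L/4}$. Then
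$$
\mathbb E\Big|\frac1M\sum_{k=1}^M(\ell f)(A,A'^k)-\mathbb E[f(A,A')\mid A]\Big|\le3\delta,\qquad\delta:=e^{-\varepsilon^2L/512}.
$$

*Proof.* Let $\rho_i$ be the correlation of the $i$-th pair. Diagonalizing each pair shows that $\log\ell(A,A')-I_0$ has the law of $\sum_i\rho_i(\xi_i^2-\xi_i'^2)/2$, with independent standard Gaussian $\xi_i,\xi_i'$. For $z\in[0,1]$, its moment generating function is
$$
\prod_i(1-z^2\rho_i^2)^{-1/2}\le\prod_i(1-\rho_i^2)^{-z^2/2}=e^{z^2I_0}.
$$
Taking $z=\varepsilon/16$, the set $E=\{\ell>e^{I_0+\varepsilon L/8}\}$ has joint probability at most $\delta^2$.

Split $f=f\mathbf 1_E+f\mathbf 1_{E^c}$. The first part contributes at most $2\,\mathbb E|(f\mathbf 1_E)(A,A')|\le2\delta$. For the second, the average is unbiased given $A$, and its expected conditional variance is at most $e^{I_0+\varepsilon L/8}/M\le\delta^2$. ∎

### C.2. Proof of Theorem 2

Let $\varepsilon=\max\{(d^{\rm e})^{-1/4},\sqrt{512\log(VL)/L}\}$. We may assume $\varepsilon<1$. Then $\sigma_1\le\varepsilon^4$, $\varepsilon L\ge512$ and $V\delta\le1/L\le\varepsilon^2$.

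**First step: allocation.** Let $(t_i^*,r_i)$ attain $\mathcal A\big((\sqrt\tau-\varepsilon)_+^2,(1-\varepsilon)L\big)$. Put $t_i=\min(t_i^*,1/\varepsilon)$ and $\Lambda_i=\Lambda(t_i,r_i)$. Truncated coordinates have $1/\Lambda_i\le\varepsilon$, so Lemma 1 gives
$$
\sum_i\sigma_i(1-1/\Lambda_i)\ge\mathcal A(\tau,L)-3\varepsilon.\tag{15}
$$
Let $b_i$ attain the maximum defining $\Lambda_i$, and put
$$
a_i=r_i-b_i,\qquad x_i=\sqrt{\varsigma(e^{2b_i}-1)},\qquad p_i=\sqrt{t_i}+x_i,\qquad y_i=\sqrt{(1+p_i^2)(e^{2a_i}-1)} .
$$
Then $\Lambda_i=1+p_i^2+y_i^2$. Set
$$
M_1=\big\lceil e^{\sum_ia_i+\varepsilon L/4}\big\rceil,\qquad M_2=\big\lceil e^{\sum_ib_i+\varepsilon L/4}\big\rceil .
$$
We have $M_1M_2\le4e^{L-\varepsilon L/2}\le n/V$.

**Second step: the prior.** Index $M_1VM_2$ of the tasks by triples $(j,v,k)$ with $j\le M_1$, $v\le V$ and $k\le M_2$. Give the remaining tasks mean zero. Products of vectors below are coordinatewise.

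Draw, all independently, standard Gaussian vectors $\eta^j,\xi,\xi^{jvk}$, a uniform index $J\le M_1$, and uniform indices $k_1,\dots,k_V\le M_2$. Put
$$
\theta=y\eta^J+p\xi,\qquad\theta^{jvk}=\begin{cases}y\eta^J+x\xi,&j=J\text{ and }k=k_v,\\ y\eta^j+x\xi^{jvk},&\text{otherwise.}\end{cases}
$$
Let $\mathbb P$ be the resulting joint law. Let $\mathbb P_0$ be the law obtained by using the second case for every task.

The pair $(\theta,X)$ has the same Gaussian law under both. So $w=\theta-\mathbb E[\theta\mid X]$ has independent coordinates $\mathcal N(0,1-1/\Lambda_i)$, and $\mathbb E|w|^2$ is the left side of (15).

Let $E=\{|\sqrt t\,\xi|^2\le\tau,\ |w|\le2\}$. Under $\mathbb P$, the means belong to $\Theta(\tau,V)$ on $E$. If $\sqrt\tau\le\varepsilon$, then $t=0$. Otherwise, $|\sqrt t\,\xi|$ has mean at most $\sqrt\tau-\varepsilon$ and is $\varepsilon^{3/2}$-Lipschitz in $\xi$. Similarly, $|w|$ has mean at most 1 and is an $\varepsilon^2$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives
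$$
\mathbb P(E^c)\le2e^{-1/(2\varepsilon)}.\tag{16}
$$

**Third step: the neighbours cannot be detected.** Write $\boldsymbol\eta=(\eta^j)_j$, and condition on $(\boldsymbol\eta,J,\xi,Z)$. The rows $(Y^{jvk})_{k\le M_2}$ are then independent under both laws, and only the $V$ rows with $j=J$ differ. For each of these rows the likelihood ratio is
$$
\frac1{M_2}\sum_k\ell\big(\xi,\,Y^{Jvk}-y\eta^J\big),
$$
where $\ell$ corresponds to the pair $(\xi,\,x\xi+\sqrt\varsigma Z')$ with $Z'$ an independent standard Gaussian vector. This pair has mutual information $\sum_ib_i$. Apply Lemma 2 with $f=1$ and sum over the rows. The total variation distance between the two laws of $(\theta,X,\mathbf Y)$ satisfies
$$
\mathrm{TV}\le\tfrac32V\delta\le\tfrac32\varepsilon^2.\tag{17}
$$

**Fourth step: the cloud centres do not help.** Now let $\ell$ correspond to the pair $(X,\eta^J)$, whose mutual information is $\sum_ia_i$. Put $f(X,\eta^J)=\mathbb E[w\mid X,\eta^J]$. Then $\mathbb E|f|^2\le1$ and $\mathbb E[f\mid X]=0$.

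The law of $(X,\boldsymbol\eta)$ has density $M_1^{-1}\sum_j\ell(X,\eta^j)$ with respect to the product of the laws of $X$ and $\boldsymbol\eta$, and
$$
\mathbb E[w\mid X,\boldsymbol\eta]=\frac{\sum_j(\ell f)(X,\eta^j)}{\sum_j\ell(X,\eta^j)} .
$$
Lemma 2 therefore gives $\mathbb E\big|\mathbb E[w\mid X,\boldsymbol\eta]\big|\le3\delta$. Under $\mathbb P_0$, $\mathbf Y$ is independent of $(\theta,X)$ given $\boldsymbol\eta$. Hence every function $g(X,\mathbf Y)$ with $|g|\le2$ satisfies $\mathbb E_0\langle g,w\rangle\le6\delta$. By (17) and Cauchy–Schwarz,
$$
\mathbb E\langle g,w\rangle\le6\delta+4\sqrt{\mathrm{TV}}\le C\varepsilon.\tag{18}
$$

**Conclusion.** Given an estimator $\hat\theta$, let $g$ be the projection of $\hat\theta-\mathbb E[\theta\mid X]$ on the ball $\{|\cdot|\le2\}$. On $E$ we have $|\hat\theta-\theta|\ge|g-w|$. The worst-case risk of $\hat\theta$ on $\Theta(\tau,V)$ is thus at least
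$$
\mathbb E\big[\mathbf 1_E|g-w|^2\big]\ge\mathbb E|w|^2-2\,\mathbb E\langle g,w\rangle-\mathbb E\big[\mathbf 1_{E^c}(2+|w|)^2\big].
$$
By (15), (16), (18) and $\mathbb E|w|^4\le3$, this is at least $\mathcal A(\tau,L)-C\varepsilon$. ∎

### C.3. Proofs of Theorem 3 and Corollary 2

Under (4), $L\to\infty$ and $L/\log B\to1$. The remainders in Theorem 1, Theorem 2 and Corollary 1(i) tend to zero. By the scaling inequality of Lemma 1, both $\mathcal A(\tau,L)$ and $\mathcal A(\tau,L+\log8)$ equal $\mathcal A(\tau,\log B)+o(1)$, uniformly in $\tau$. This proves Theorem 3.

For $\Sigma=I_d/d$, convexity of $1/\Lambda$ shows that the uniform allocation is optimal in (3). Substituting $z^2=e^{2b}-1$ in (2) gives
$$
\Lambda\Big(\tau,\frac{\log B}d\Big)=\kappa\max_{0\le z\le\sqrt{\kappa-1}}\frac{1+(\sqrt\tau+\sqrt\varsigma z)^2}{1+z^2}.
$$
The fraction is the Rayleigh quotient at $(1,z)$ of the matrix in Corollary 2. For $\tau>0$, it increases on $[0,z_*]$, where $z_*=\sqrt{\tau\varsigma}/(\lambda-\varsigma)$, and takes its maximal value $\lambda$ at $z_*$. For $\tau=0$ and $\varsigma\ge1$, it is nondecreasing on $[0,\infty)$. ∎

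### C.4. Proof of Corollary 3

Under (4), $\mathcal B\to\tau/(1+\tau)$. By Theorem 3, it suffices to bound $\Psi=\mathcal A(\tau,\log B)-\tau/(1+\tau)$.

**Upper bound.** If $\varsigma r\le1$, then $r\le1$, and (2) gives
$$
\log\Lambda(t,r)-\log(1+t)\le2r+\sqrt{\varsigma(e^{2r}-1)}\le5\sqrt{\varsigma r}.
$$
Hence $1/(1+t)-1/\Lambda(t,r)\le\min(1,5\sqrt{\varsigma r})$ for all $t,r$. For any feasible allocation, $\sum_i\sigma_i/(1+t_i)\ge1/(1+\tau)$ by Jensen's inequality. At an optimal allocation, Cauchy–Schwarz now gives
$$
\Psi\le\sum_{i\le k}\sigma_i+5\sum_{i>k}\sigma_i\sqrt{\varsigma r_i}\le5\Omega .
$$

**Lower bound.** Let $z_i\in[0,1]$ with $\sum_iz_i^2\le k$. Since $k\le2\varsigma\log B$ for $B\ge3$, the allocation $t_i=\tau$, $r_i=z_i^2/(2\varsigma)$ is feasible. It has $\Lambda(\tau,r_i)\ge1+(\sqrt\tau+z_i)^2$. Thus $\Psi\ge2c_\tau\sum_i\sigma_iz_i$ for some $c_\tau>0$.

Write $\Omega=\Omega_1+\Omega_2$ for the two terms in its definition. The choice $z_i=\mathbf 1_{i\le k}$ gives $\sum_i\sigma_iz_i=\Omega_1$. If $\Omega_2>\Omega_1$, then $\Omega_2>k\sigma_{k+1}$. So $z_i=(k\sigma_i/\Omega_2)\mathbf 1_{i>k}$ is admissible, and it gives $\sum_i\sigma_iz_i=\Omega_2$. Hence $\Psi\ge c_\tau\Omega$.

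Finally, $\Omega_2^2\le k\sigma_k\le\Omega_1$. Therefore $\Omega\to0$ if and only if $\Omega_1\to0$. ∎
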